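# Compressive frequency estimation in AWGN: a quadratic saving for per-tone Cramér-Rao bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive measurements that are an ε-isometry on tangent planes preserve the Cramér-Rao lower bound (CRLB) to relative accuracy O(ε), apart from a known SNR penalty. For $K\ge2$ sinusoids of length $N$ and small ε, such an isometry requires $\Omega(\min\{N,K/\epsilon^2\})$ measurements. We show that the CRLB of each individual tone can be preserved at a cost linear in $1/\epsilon$. With high probability, a designed random matrix with $O(\epsilon^{-1}K\log(eN/K))$ rows preserves the CRLB for the gain and frequency of every tone. This holds simultaneously for all nonzero gains and all distinct frequencies, however close. It applies to the rectangular window and to nonvanishing windows with relative increments $O(1/N)$, and it extends to the joint CRLB of up to $\log(eN/K)$ neighboring tones. For the rectangular window, small ε and matrices of bounded gain on mixtures, we prove that the count is optimal up to a factor $O(\log(K/\epsilon))$ when $K\ge2$. For the joint guarantee it is optimal up to a constant when $K\ge2\log(eN/K)$. The main tool is a spectral localization inequality that needs no frequency separation.**

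## I. Introduction

A receiver that forms $M$ random projections of an $N$-dimensional signal collects, on average, a fraction $M/N$ of its energy. Ramasamy, Venkateswaran and Madhow [1] identified conditions under which little else is lost. If the measurement matrix is an ε-isometry on the tangent planes of the signal manifold, the Fisher information matrix (FIM) is $M/N$ times the original one, to relative accuracy $O(\epsilon)$. For one sinusoid they obtained the tangent and pairwise isometries from $O(\epsilon^{-2}\log(N/\epsilon))$ projections, with further logarithmic terms for frequency separation and the window.

The factor $\epsilon^{-2}$ is expensive, and it cannot be removed if the whole FIM of a mixture of sinusoids is to be preserved. However, the accuracy with which a tone can be estimated is governed by a diagonal block of the *inverse* FIM. These blocks account for interference from all the other tones, yet they turn out to be much cheaper to preserve.

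Write $\Lambda=\log(eN/K)$. Our results for a mixture of $K$ sinusoids are the following.

- We construct a random matrix whose distortion on differences of mixtures and on tangent planes is $O(\sqrt{K\Lambda/M})$, for any fixed window and without separation. For slowly varying nonvanishing windows, its relative error in the CRLB of every tone is the *square* of this quantity, $O(K\Lambda/M)$. The same holds for groups of up to $\Lambda$ neighboring tones (Theorem 2).
- For the rectangular window and $K\ge2$, every matrix needs $\Omega(\min\{N,K/\epsilon\})$ rows for the per-tone guarantee. If its gain on mixtures is bounded and $K\ge2\Lambda$, it needs $\Omega(\min\{N,K\Lambda/\epsilon\})$ rows for the group guarantee (Theorem 3).

For the per-tone guarantee alone, a logarithmic gap remains between our upper and lower bounds. Our matrix has general complex entries, whereas [1] uses independent four-phase entries. We show in Section IV that the latter ensemble cannot achieve the saving.

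**Related Work:** The journal version [2] of [1] treats $K$ tones, with a count that depends on their separation. Like [1], it uses covering arguments in the style of [3]. The covering bounds of Zhang and Kileel [4] for polynomial images remove the separation and give isometries from $O(\epsilon^{-2}K\log N)$ sub-Gaussian rows. A lifted isometry for low-rank Hankel models is proved in [5]. All these counts are quadratic in $1/\epsilon$.

Pakrooh et al. [6] found the distribution of the compressed CRLB at one fixed parameter, for rotation-invariant matrices and noise added before compression. With $p\ll M\ll N$ parameters, its relative bias is about $p/M$ and its relative standard deviation is about $M^{-1/2}$. Designs based on correlation and CRLB criteria are studied in [7]. Rasooli [8] maximizes the frequency information of a single tone over row spaces, which does not address the gain or interference among tones. We know of no earlier uniform multi-tone CRLB guarantee with a count linear in $1/\epsilon$.

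Several ingredients have precedents. That distortion $\sqrt\epsilon$ can give a least-squares error of order ε is familiar from sketched regression [9]. Summing randomly rotated channels is the principle of the compressive multiplexer [10], and restricted isometries built from orthonormal sets appear in [11]. Our localization proof starts from a displacement identity of Christoffel-Darboux type [12]. Ostrovskii [13] also uses traces of projectors on shift-invariant spaces to avoid separation assumptions.

## II. Cramér-Rao bounds for a group of parameters

Throughout, $\langle a,b\rangle=a^Hb$, logarithms are natural, and $C,c$ are positive absolute constants that may change from line to line.

Let $\mu(\theta)\in\mathbb C^N$ depend on a real parameter vector θ. As in [1], the rows of the $M\times N$ matrix $A$ have squared norm $N/M$ and each measurement sees independent noise, so that
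$$y=A\mu(\theta)+z,\qquad z\sim\mathcal{CN}\big(0,(N\sigma^2/M)\mathbb I_M\big).$$
We assume that the columns of the Jacobian $J$ of μ are linearly independent over $\mathbb R$. The compressed FIM and the FIM with all samples satisfy
$$a^TI^Aa=\frac{2M}{N\sigma^2}\|AJa\|^2,\qquad a^TI^{all}a=\frac2{\sigma^2}\|Ja\|^2 .$$
For a subset $G$ of the parameters, define $I_G$ by $a^TI_Ga=\min_b\,(a,b)^TI\,(a,b)$, where $b$ ranges over the other coordinates. When $I$ is invertible, $I_G^{-1}$ is the $G$-block of $I^{-1}$. It is the CRLB for $G$ when all the other parameters are unknown.

**Definition 1.** *The matrix $A$ ε-preserves the CRLB of $G$ at θ if*
$$(1-\epsilon)\frac MN I_G^{all}\preceq I_G^A\preceq(1+\epsilon)\frac MN I_G^{all}.\tag{1}$$

Let $\mathcal T$ be the real span of the columns of $J$, and $\mathcal T_0$ the real span of the columns outside $G$. Let $\mathcal U$ be the orthogonal complement of $\mathcal T_0$ in $\mathcal T$ for the inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. We call its elements the *efficient directions* of $G$ (see [14] for this geometry). If $u$ is the projection of $\sum_{i\in G}a_i\,\partial\mu/\partial\theta_i$ on $\mathcal U$, then
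$$a^TI_G^{all}a=\frac2{\sigma^2}\|u\|^2,\qquad a^TI_G^Aa=\frac{2M}{N\sigma^2}\min_{v\in\mathcal T_0}\|A(u+v)\|^2.\tag{2}$$

Put $E=A^HA-\mathbb I_N$, and suppose that for some $\delta\le1/2$,
$$|v^HEw|\le\delta\|v\|\|w\|\quad(v,w\in\mathcal T),\qquad |u^HEu|\le\eta\|u\|^2\quad(u\in\mathcal U).\tag{3}$$
Taking $v=0$ shows that the minimum in (2) is at most $(1+\eta)\|u\|^2$. On the other hand, every $v\in\mathcal T_0$ satisfies
$$\|A(u+v)\|^2\ge(1-\eta)\|u\|^2-2\delta\|u\|\|v\|+\tfrac12\|v\|^2\ge(1-\eta-2\delta^2)\|u\|^2 .$$
We have proved the following refinement of [1, Theorem 1].

**Theorem 1.** *If (3) holds with $\delta\le1/2$, then $A$ $(\eta+2\delta^2)$-preserves the CRLB of $G$ at θ.*

**Intuitive interpretation:** Distortion matters to first order only along the efficient directions. The difficulty is that these directions depend on all the unknown parameters, while $A$ is fixed in advance. For sinusoids we will show that they stay close to a narrow frequency band, wherever the other tones lie. We can then make $A$ exactly isometric on every such band.

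## III. Compressive frequency estimation of K sinusoids

For a known window $h$, let
$$x(\omega)=(h_ne^{j\omega n})_{n=0}^{N-1},\qquad \mu(\theta)=\sum_{k=1}^Kg_kx(\omega_k).$$
Tone $k$ has the parameters $\mathrm{Re}\,g_k$, $\mathrm{Im}\,g_k$ and $\omega_k$. We call θ *regular* if the gains are nonzero and the frequencies are distinct modulo $2\pi$. We measure the roughness of the window by
$$\kappa=N\max_{0\le n<N-1}\frac{|h_{n+1}-h_n|}{\min\{|h_n|,|h_{n+1}|\}},$$
with $\kappa=\infty$ if some $h_n$ vanishes. The rectangular window has $\kappa=0$ and the Hamming window has $\kappa=O(1)$. If $\kappa<\infty$ and $N\ge2K$, the $3K$ partial derivatives are linearly independent over $\mathbb R$ at every regular θ, since confluent Vandermonde matrices are nonsingular.

**Subband folding:** Let $4\le M\le N$ and $m=\lfloor M/2\rfloor$. Let $F$ be the unitary DFT, with bin frequencies $\nu_l=2\pi l/N$. Divide the bins into $B=2\lceil N/(2m)\rceil$ consecutive bands of sizes $n_b\in\{\lfloor N/B\rfloor,\lceil N/B\rceil\}$. Since $m/2\le N/B\le m$, we have $M/8\le n_b\le m$.

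Let $F_b$ consist of the rows of $F$ in band $b$. Draw independent, uniformly distributed $m\times n_b$ matrices $U_b$ with orthonormal columns, and set
$$A_0=\begin{bmatrix}\sum_{b\text{ odd}}U_bF_b\\[2pt] \sum_{b\text{ even}}U_bF_b\end{bmatrix},$$
with a zero row appended if $M$ is odd. Then $\|A_0\|_F^2=N$. Finally let $A=\Theta A_0$, where the unitary matrix Θ diagonalizes $A_0A_0^H$ and then applies the $M$-point DFT. Every row of $A$ has squared norm $N/M$, and
$$E=\sum_{b\ne b',\ b\equiv b'\ (\mathrm{mod}\ 2)}F_b^HU_b^HU_{b'}F_{b'} .$$
Let $P_b$ project on bands $b$ and $b+1$, taken cyclically. These bands have opposite parity because $B$ is even. Hence
$$P_bEP_b=0\quad\text{for all }b.\tag{4}$$

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Fix a window $h$ and $1\le K\le N$, and let $C_0K\Lambda\le M\le N$. With probability at least $1-e^{-K\Lambda}$, the subband folding matrix satisfies both statements below.*

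*(a) For every mixture $f$ of at most $2K$ sinusoids, and every tangent vector $f$ of the $K$-tone model,*
$$\big|\|Af\|^2-\|f\|^2\big|\le C\sqrt{K\Lambda/M}\,\|f\|^2 .$$

*(b) Suppose $\kappa<\infty$. At every regular θ, and for every group $G$ of $s$ tones whose frequencies lie in an arc of length $\pi M/(8N)$, the matrix ε-preserves the CRLB of $G$ with*
$$\epsilon=C\,\frac KM\Big(\Lambda+\sqrt{(1+\kappa)s\Lambda}\Big).$$

A single tone always meets the arc condition. When $(1+\kappa)s=O(\Lambda)$, any accuracy $\epsilon\in(0,1)$ is therefore reached with
$$M=O\big(\min\{N,\ \epsilon^{-1}K\log(eN/K)\}\big),\tag{5}$$
where we take $A=\mathbb I_N$ if the count exceeds $N$.

### A. Isometry for mixtures and their subbands

Let $\mathcal H$ be the set of $v\in\mathbb C^N$ whose $(2K+1)\times(N-2K)$ Hankel matrix has rank at most $2K$, and let $\Sigma=\mathrm{diag}(h)\mathcal H$. Every solution of a linear recurrence of order $2K$ lies in $\mathcal H$. Thus Σ contains all the vectors in Theorem 2(a). Let $\mathcal C$ be the union of Σ and all the sets $P_b\Sigma$ and $(\mathbb I-P_b)\Sigma$.

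**Lemma 1.** *Under the hypotheses of Theorem 2, with probability at least $1-e^{-K\Lambda}$,*
$$|v^HEw|\le\delta\|v\|\|w\|\quad\text{for all }v,w\in\mathcal C,\qquad\text{where }\delta=C\sqrt{K\Lambda/M}.$$

*Proof:* Let $\mathcal S$ be the set of unit vectors in $\mathcal C$, and put $p=K\Lambda$. For a set $\mathcal X$, write $\mathrm{rad}(\mathcal X)=\sup_{v\in\mathcal X}\|v\|$ and $W(\mathcal X)=\mathbb E\sup_{v\in\mathcal X}|\langle\xi,v\rangle|$, where ξ is a standard complex Gaussian vector.

*Step 1: Gaussian width.* We use three classical facts.

1. For $N>4K$, the set $\mathcal H$ is an irreducible algebraic cone of complex dimension $4K$ and degree $\binom{N-2K}{2K}$ [15].
2. The closure of a linear image of an irreducible affine variety has no larger dimension or degree [16].
3. Let $Y$ be an irreducible complex algebraic cone of dimension $k$ and degree $D$. Its $2k$-volume in a ball of radius $t$ is at least $\pi^kt^{2k}/k!$ when the center lies on $Y$. It equals $D\pi^kt^{2k}/k!$ when the center is the origin [17].

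Balls of radius $t/2$ about $t$-separated unit vectors of $Y$ are disjoint and lie in the ball of radius $1+t/2$. By the third fact, for $t\le1$ the unit vectors of $Y$ have a $t$-net of size at most $D(3/t)^{2k}$. The set $\mathcal C$ is a union of at most $2N+1$ linear images of $\mathcal H$. The logarithm of the $t$-covering number of $\mathcal S$ is therefore at most
$$\log(2N+1)+2K\Lambda+8K\log(3/t).$$
Since $\log(eN)\le K\Lambda$, Dudley's entropy integral gives $W(\mathcal S)\le C\sqrt p$.

*Step 2: Gaussian matrices.* For a matrix $Z$, put $\|Z\|_{\mathcal S}=\sup_{v,w\in\mathcal S}|v^HZw|$. Let $\Gamma,\Gamma'$ be independent $m\times N$ matrices with i.i.d. $\mathcal{CN}(0,1/m)$ entries. Chevet's inequality and Gaussian concentration [18] give, for fixed $\mathcal X\subset\mathbb C^m$,
$$\Big\|\sup_{a\in\mathcal X,\,w\in\mathcal S}|a^H\Gamma'w|\Big\|_{L_p}\le\frac C{\sqrt m}\Big(W(\mathcal X)+\mathrm{rad}(\mathcal X)\big(W(\mathcal S)+\sqrt p\big)\Big).\tag{6}$$
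Taking $\mathcal X$ to be the unit sphere and using $p\le m$ gives $\|\mathrm{rad}(\Gamma\mathcal S)\|_{L_p}\le C$.

Given ξ, the vector $\Gamma^H\xi$ is a standard Gaussian vector multiplied by $\|\xi\|/\sqrt m$. Jensen's inequality and concentration then give $\|W(\Gamma\mathcal S)\|_{L_p}\le C\sqrt p$. Applying (6) conditionally on Γ, with $\mathcal X=\Gamma\mathcal S$, we obtain
$$\big\|\,\|\Gamma^H\Gamma'\|_{\mathcal S}\big\|_{L_p}\le C\sqrt{p/m}.\tag{7}$$

*Step 3: comparison.* Realize $U_b$ through the polar decomposition $\Gamma_b=U_bR_b$ of an $m\times n_b$ matrix with i.i.d. $\mathcal{CN}(0,1/m)$ entries. The two factors are independent, and $\mathbb ER_b=\gamma_b\mathbb I$ by unitary invariance. A uniformly chosen singular value of $\Gamma_b$ has second moment $1$ and fourth moment $1+n_b/m\le2$. Hölder's inequality gives $\gamma_b\ge1/\sqrt2$.

For a set $\mathcal B$ of bands, put $A_{\mathcal B}=\sum_{b\in\mathcal B}U_bF_b$. Choose independent signs $\tau_b$, with mean $1/(\sqrt2\gamma_b)$ for $b\in\mathcal B$ and mean zero otherwise. Then $\sum_b\tau_b\Gamma_bF_b$ has the law of Γ. Its conditional expectation given the $U_b$ is $A_{\mathcal B}/\sqrt2$.

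If $\mathcal B$ and $\mathcal B'$ are disjoint, then $A_{\mathcal B}$ and $A_{\mathcal B'}$ are independent. Using an independent copy of the construction for each, Jensen's inequality bounds the $L_p$ norm of $\|A_{\mathcal B}^HA_{\mathcal B'}\|_{\mathcal S}$ by twice the left side of (7).

The odd bands contribute to $E$ four times the average of $A_{\mathcal B}^HA_{\mathcal B'}$ over all ordered partitions $(\mathcal B,\mathcal B')$ of the odd bands. The same is true of the even bands. Thus $\|E\|_{\mathcal S}$ has $L_p$ norm at most $C\sqrt{p/M}$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-p}$. ∎

### B. Localization of the efficient directions

Projecting a tone away from nearby tones can change its waveform drastically. The next lemma limits how far its spectrum can spread. We state it for sequences $f:\mathbb Z\to\mathbb C^2$, because the second coordinate will let us handle real parameters. Define
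$$(Sf)(n)=f(n-1),\qquad(Tf)(n)=D_nf(n-1),$$
where the $2\times2$ matrices $D_n$ satisfy $\|D_n-\mathbb I\|\le\kappa/N$ and $\|D_n^{-1}-\mathbb I\|\le\kappa/N$.

**Lemma 2.** *Let $\mathcal V$ be a complex space of sequences with $T\mathcal V=\mathcal V$ and dimension at most $r$, where $r\ge1$. Let $u$ be a unit vector supported on $[0,N-1]$ and orthogonal to $\mathcal V$. Suppose that $u-e^{j\omega}Tu$ agrees on $[1,N-1]$ with an element of $\mathcal V$. Then, with $\rho=(1+\kappa)r$,*
$$\|u-e^{j\omega q}S^qu\|^2\le C\rho q/N\qquad\text{for all integers }q\ge0.\tag{8}$$

*Proof:* Multiplying all sequences by $e^{-j\omega n}$ reduces the claim to $\omega=0$. The left side of (8) is at most 4, so we may assume $q\ge1$ and $\rho q/N\le1/64$.

*Step 1: a displacement identity.* Let $\mathcal W[a,b]$ be the space of sequences supported on $[a,b]$ and orthogonal to $\mathcal V$, and let $\Pi[a,b]$ be its projector. Put
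$$\Pi=\Pi[0,N-1],\qquad Q_+=\Pi[0,N]-\Pi,\qquad Q_-=\Pi[0,N]-\Pi[1,N].$$
The operators $Q_\pm$ are orthogonal projectors of rank at most 2.

Let $V_0$ be the restriction of $\mathcal V$ to $[0,N-1]$, extended by zero. The restriction of $\mathcal V$ to $[1,N]$ is $TV_0$. A unit vector in either of $SV_0$ and $TV_0$ is within $2\kappa/N$ of the other space. Their projectors therefore differ by an operator of norm at most $2\kappa/N$ and rank at most $2r$. This difference is $\Delta=S\Pi S^H-\Pi[1,N]$, which is supported on $[1,N]$. With $\|\cdot\|_1$ denoting the trace norm,
$$Q_+-Q_-=S\Pi S^H-\Pi-\Delta,\qquad\|\Delta\|_1\le4\kappa r/N.\tag{9}$$

Let $X$ be multiplication by $n$, so that $S^HXS=X+1$. For $i\ge0$, (9) gives
$$\mathrm{tr}\big(XS^i(Q_+-Q_-)\big)=\mathrm{tr}(S^i\Pi)-\mathrm{tr}(XS^i\Delta),\qquad|\mathrm{tr}(XS^i\Delta)|\le4\kappa r.\tag{10}$$
Take $i=0$. Since $\mathrm{tr}\,Q_+\le2$ and $\mathrm{tr}\,\Pi\ge2N-r$,
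$$\mathrm{tr}\big((N-X)Q_+\big)+\mathrm{tr}(XQ_-)\le r+4\kappa r\le4\rho.\tag{11}$$
Both terms are nonnegative, so the ranges of $Q_+$ and $Q_-$ concentrate at opposite ends of $[0,N]$.

In particular, let $v_\pm\in\mathrm{ran}\,Q_\pm$. Using $0\le X\le N$ on $[0,N]$, we get
$$\|(N-X)v_+\|\le2\sqrt{\rho N}\,\|v_+\|,\qquad\|Xv_-\|\le2\sqrt{\rho N}\,\|v_-\|.\tag{12}$$
Writing $N=(N-X)+X$ gives
$$|\langle v_+,v_-\rangle|\le4\sqrt{\rho/N}\,\|v_+\|\|v_-\|\le\tfrac12\|v_+\|\|v_-\|.$$
Consequently
$$\|v_+\|+\|v_-\|\le2\|v_++v_-\|.\tag{13}$$

*Step 2: small autocorrelations.* Put $c_i^\pm=\mathrm{tr}(S^iQ_\pm)$ and let $1\le i\le N/2$. By (9), $|c_i^+-c_i^-|\le4\rho/N$. Also,
$$Nc_i^+-ic_i^-=\mathrm{tr}\big((N-X)S^iQ_+\big)+\mathrm{tr}\big((X-i)S^iQ_-\big)+\mathrm{tr}\big(XS^i(Q_+-Q_-)\big).\tag{14}$$
For $i\le n\le N$, we have $N-n\le\sqrt{(N-n)(N-n+i)}$ and $n-i\le\sqrt{n(n-i)}$. For $f$ supported on $[0,N]$, Cauchy-Schwarz therefore gives
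$$|\langle f,(N-X)S^if\rangle|\le\langle f,(N-X)f\rangle,\qquad|\langle f,(X-i)S^if\rangle|\le\langle f,Xf\rangle .$$
Sum these inequalities over orthonormal bases of the two ranges. By (11), the first two terms on the right of (14) have total modulus at most $4\rho$.

The projector Π is the identity on $[0,N-1]$ minus a projector of rank at most $r$, so $|\mathrm{tr}(S^i\Pi)|\le r$. By (10), the third term of (14) also has modulus at most $4\rho$. Hence $(N-i)|c_i^+|\le10\rho$, and $|c_i^\pm|\le24\rho/N$.

Put $Z=\sum_{i=0}^{q-1}S^i$. Expanding the square gives
$$\|ZQ_\pm\|_F^2\le2q+24\rho q^2/N\le3q.\tag{15}$$

*Step 3: the first difference of $u$.* Let $T'=(T^H)^{-1}$. Then $\|T'-S\|\le\kappa/N$ and $\langle T'u,Tf\rangle=\langle u,f\rangle$. Thus $u\in\mathcal W[0,N-1]$ and $T'u\in\mathcal W[1,N]$.

By hypothesis, $u-Tu$ is orthogonal to $\mathcal W[1,N-1]$. The projection of $u-T'u$ on that space therefore has norm at most $2\kappa/N$. Since $\mathcal W[1,N-1]=\mathcal W[0,N-1]\cap\mathcal W[1,N]$, its orthogonal complement in $\mathcal W[0,N]$ is $\mathrm{ran}\,Q_++\mathrm{ran}\,Q_-$. We can thus write
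$$d:=u-Su=v_++v_-+e_0,\qquad v_\pm\in\mathrm{ran}\,Q_\pm,\qquad\|e_0\|\le3\kappa/N,$$
with $e_0$ supported on $[0,N]$. Put $v=v_++v_-$ and $\beta=\|v_+\|+\|v_-\|$. Then $\|v\|\le3$, and $\beta\le6$ by (13).

Let $w=u+Su$, so that $\|w\|\le2$. Summation by parts gives
$$\mathrm{Re}\langle(X-\tfrac N2)d,w\rangle=\sum_n(n-\tfrac N2)\big(|u(n)|^2-|u(n-1)|^2\big)=-1.\tag{16}$$
We expand the left side using
$$(X-\tfrac N2)d=\tfrac N2(v_+-v_-)-(N-X)v_++Xv_-+(X-\tfrac N2)e_0 .$$
We have $w=2u-d=d+2Su$, together with $v_+\perp u$ and $v_-\perp T'u$. Hence
$$\mathrm{Re}\langle v_+-v_-,w\rangle=-\mathrm{Re}\langle v,d\rangle-2\,\mathrm{Re}\langle v_-,(S-T')u\rangle\le-\|v\|^2+21\kappa/N .$$
Substituting into (16) and applying (12) and (13),
$$\frac{N\beta^2}8\le\frac N2\|v\|^2\le1+14\kappa+4\sqrt{\rho N}\,\beta .$$
Since $1+14\kappa\le14\rho$, this implies $\beta\le36\sqrt{\rho/N}$.

Finally, $u-S^qu=Zd$. By (15), its norm is at most $\sqrt{3q}\,\beta+3\kappa q/N\le C\sqrt{\rho q/N}$. ∎

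To turn (8) into a spectral bound, fold the sequences modulo $N$. For $q\le N$, this at most doubles the squared norm and makes the shift cyclic. Applying the DFT to each coordinate,
$$\sum_l|(Fu)_l|^2\,|1-e^{jq(\omega-\nu_l)}|^2\le C\rho q/N .$$
Let $L\ge1$ and average over $0\le q<q_0=\lceil N/L\rceil$. For $2\pi L/N\le|\phi|\le\pi$, the average of $|1-e^{jq\phi}|^2$ is at least $2-2\pi/(q_0|\phi|)\ge1$. With distance measured on the circle, we conclude that
$$\sum_{l:\ \mathrm{dist}(\nu_l,\omega)\ge2\pi L/N}|(Fu)_l|^2\le C\rho/L.\tag{17}$$

**Lemma 3.** *Let $\kappa<\infty$, $N\ge2K$ and $L\ge1$, and let θ be regular. Let $u$ be an efficient direction of a group $G$ of $s$ tones. The DFT bins at distance at least $2\pi L/N$ from every frequency in $G$ carry at most $C(1+\kappa)sK\|u\|^2/L$ of its energy.*

*Proof:* Extend $h$ to $\mathbb Z$ by repeating its end values. This extends the partial derivatives of μ to sequences on $\mathbb Z$. For a scalar sequence $v$, define the real-linear map
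$$(\iota v)(n)=\big(v(n),\ \overline{v(N-1-n)}\big).$$
For inner products over $[0,N-1]$, we have $\langle\iota v,\iota w\rangle=2\,\mathrm{Re}\langle v,w\rangle$. Thus ι turns real orthogonality into complex orthogonality. Put $H_n=\mathrm{diag}(h_n,\overline{h_{N-1-n}})$ and $D_n=H_nH_{n-1}^{-1}$. These matrices meet the conditions preceding Lemma 2.

List the $3K$ derivatives tone by tone, with the tones of $G$ last. Within tone $k$, use the order $x(\omega_k),\ jx(\omega_k),\ g_kx'(\omega_k)$. The images under ι of the first two have complex span
$$\{H_n\alpha\,e^{j\omega_kn}:\alpha\in\mathbb C^2\},$$
which is annihilated by $\mathbb I-e^{j\omega_k}T$. The image of the third has the form $H_n(\alpha+n\alpha')e^{j\omega_kn}$, and the same operator sends it to $H_n\alpha'e^{j\omega_kn}$.

Hence $\mathbb I-e^{j\omega_k}T$ maps each image belonging to tone $k$ into the span of the earlier images. In particular, $T$ maps the span of every initial segment of the list into itself. It maps it onto itself because $T$ is injective.

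Apply Gram-Schmidt to the list, using $\mathrm{Re}\langle\cdot,\cdot\rangle$ on $[0,N-1]$. The last $3s$ vectors $u_1,\dots,u_{3s}$ form an orthonormal basis of $\mathcal U$. Suppose $u_i$ comes from tone $k$, and let $\mathcal V$ be the complex span of the images of the earlier derivatives. By the preceding paragraph, the restriction of $\iota u_i/\sqrt2$ to $[0,N-1]$ satisfies Lemma 2 with $\omega=\omega_k$ and $r=3K$. Its first coordinate shows that $u_i$ obeys (17). Expanding $u$ in this basis and applying Cauchy-Schwarz costs a factor $3s$. ∎

### C. CRLB for compressive frequency estimation

*Proof of Theorem 2:* Work on the event of Lemma 1, with $C_0$ large enough that $\delta\le1/2$ and $M\ge32$. Part (a) and the first condition in (3) follow at once.

For part (b), set $L=M/32$ and extend the arc containing $G$ by $2\pi L/N$ on each side. The extended arc contains at most $M/8+1$ bins. Every band has at least $M/8$ bins, so these bins lie within two adjacent bands $b,b+1$. Write $P=P_b$ and $P^\perp=\mathbb I-P$. For $u\in\mathcal U$, Lemma 3 gives
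$$\|P^\perp u\|^2\le C(1+\kappa)\frac{sK}M\|u\|^2 .$$
By (4), $u^HEu=u^HEP^\perp u+(P^\perp u)^HEPu$. The vectors $u$, $Pu$ and $P^\perp u$ all lie in $\mathcal C$, so
$$|u^HEu|\le2\delta\|u\|\|P^\perp u\|\le C\frac KM\sqrt{(1+\kappa)s\Lambda}\,\|u\|^2 .$$
Since $\delta^2\le CK\Lambda/M$, Theorem 1 completes the proof. ∎

**Remark (one sinusoid):** Let $K=1$ and $\kappa<\infty$. Consider the complex span of $x(\omega)$ and $x'(\omega)$, or of two sinusoids whose frequencies differ by at most $\pi M/(8N)$. Lemma 2 applies to the two complex Gram-Schmidt vectors, with second coordinate zero. The last proof then bounds the distortion on all these spans by $C\sqrt{(1+\kappa)\log(eN)}/M$. For bounded κ, the tangent isometry of [1, Theorem 3] thus holds for our matrix with $M=O(\log N+\epsilon^{-1}\sqrt{\log N})$.

## IV. Number of measurements required

In this section the window is rectangular, $h_n=1/\sqrt N$. We first explain why two departures from [1] are necessary.

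*Independent entries do not suffice.* Let $K=1$ and $N\ge2$, and draw the entries of $A$ independently and uniformly from $\{\pm1,\pm j\}/\sqrt M$. Then (1) forces $|\|Ax(0)\|^2-1|\le\epsilon$. But $\|Ax(0)\|^2$ is an average of $M$ independent variables with mean 1, variance $1-1/N$ and bounded fourth moment. By the Paley-Zygmund inequality, it deviates from 1 by at least $c/\sqrt M$ with probability at least $c$. Success with probability close to one requires $M\ge c/\epsilon^2$.

*The whole FIM costs more.* Let $K\ge2$, and suppose (1) holds for the full parameter set at every regular θ. Varying only the gains of tones on the DFT grid shows that $AF^H$ has restricted isometry constant at most ε at order $K$. For ε below an absolute constant, this requires $M\ge c\min\{N,K/\epsilon^2\}$ [19, Theorem 6.8].

We now bound the cost of the guarantee in Theorem 2(b). Only the left inequality in (1) is assumed.

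**Theorem 3.** *Let $2\le K\le N/2$ and $0<\epsilon\le1/2$. Let $A$ be any $M\times N$ matrix with rows of squared norm $N/M$. Suppose that the left inequality in (1) holds for every single tone at every regular θ.*

*(a) We have $M\ge\frac12\min\{N,(K-1)/\epsilon\}$.*

*Suppose in addition that $\|Af\|\le2\|f\|$ for every mixture $f$ of at most $K$ sinusoids.*

*(b) If $\epsilon\le2^{-9}$, then $M\ge c\min\{N,\ K\Lambda/(\epsilon\log(K/\epsilon))\}$.*

*(c) If $K\ge2\Lambda$, and the left inequality in (1) also holds for every group of $\lfloor\Lambda\rfloor$ tones on consecutive DFT bins, then $M\ge c\min\{N,K\Lambda/\epsilon\}$.*

For large $C_0$, the matrices achieving (5) satisfy all these hypotheses. Hence (5) has the optimal order in the setting of part (c).

*Proof:* Put $a_l=Ax(\nu_l)$. The Gram matrix Φ of these vectors has trace $N$ and rank at most $M$.

Let $\mathcal J$ be a single bin or, in part (c), a run of $\lfloor\Lambda\rfloor$ bins. Let $\mathcal R$ be a disjoint set of $K-|\mathcal J|$ bins. We claim that every combination $u$ of the sinusoids in $\mathcal J$ and every combination $v$ of those in $\mathcal R$ satisfy
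$$\|A(u+v)\|^2\ge(1-\epsilon)\|u\|^2.\tag{18}$$
Place tones at $\mathcal J\cup\mathcal R$. For $l\in\mathcal R$, choose the phase of $g_l$ so that $\mathrm{Re}\langle u,g_lx'(\nu_l)\rangle=0$. Grid sinusoids are orthonormal, so $u$ is then an efficient direction of the group $\mathcal J$, and $v\in\mathcal T_0$. Now (18) follows from (1) and (2).

*Part (a).* Let $e_k$ be the sum of the $k\times k$ principal minors of Φ. By (18), each $a_l$ has squared distance at least $1-\epsilon$ from the span of any $K-1$ others. Thus $M\ge K$, $e_{K-1}>0$, and
$$Ke_K\ge(1-\epsilon)(N-K+1)e_{K-1}.$$
Newton's inequalities for the $M$ eigenvalues of $AA^H$ give
$$Ke_K\le(M-K+1)\frac NM\,e_{K-1}.$$
Together these yield $(K-1)/M\le\epsilon+(K-1)/N$, which proves (a).

*Common step for (b) and (c).* Take $s=1$ for (b) and $s=\lfloor\Lambda\rfloor$ for (c). In both cases $s\le K/2\le N/4$. Divide the bins into runs $\mathcal J$ of length $s$, with fewer than $s$ left over.

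Consider the eigenvalues of the diagonal blocks $\Phi_{\mathcal J}$, together with the leftover diagonal entries. These $N$ numbers sum to $N$, and each is at least $1-\epsilon$ by (18). At most $N/4$ of them exceed $1+3\epsilon$. Let $Y_{\mathcal J}$ be spanned by the eigenvectors of $\Phi_{\mathcal J}$ with eigenvalue at most $1+3\epsilon$, identified with the corresponding mixtures. Then $\sum_{\mathcal J}\dim Y_{\mathcal J}\ge N/2$.

Let $u\in Y_{\mathcal J}$ be a unit vector. Minimizing (18) over scalar multiples of $v$ gives
$$|\langle Av,Au\rangle|^2\le4\epsilon\|Av\|^2\le16\epsilon\|v\|^2 .$$
Thus any $K-s$ of the numbers $|\langle a_l,Au\rangle|^2$, $l\notin\mathcal J$, sum to at most $16\epsilon$. Put $t=32\epsilon/K$. Fewer than $K-s$ of these numbers exceed $t$, and therefore
$$\sum_{l\notin\mathcal J}|\langle a_l,Au\rangle|^2\,\mathbf 1\{|\langle a_l,Au\rangle|^2>t\}\le16\epsilon.\tag{19}$$

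*Part (b).* A greedy choice among the at least $N/2$ retained bins gives $n\ge N/(2K)$ vectors $a_l$ whose pairwise squared inner products are at most $t$. After normalization, their inner products have modulus at most $\alpha=2\sqrt t$, and $\alpha^2\le1/8$.

If $\alpha^2<1/n$, then $\Lambda\le\log(K/\epsilon)$ and part (a) suffices. Otherwise $n\ge8$, so $\log n\ge\Lambda/2$. We apply Alon's bound [20, Theorem 9.3]: a real $n\times n$ matrix with unit diagonal and other entries of modulus at most α, where $n^{-1/2}\le\alpha<1/2$, has rank at least $c\log n/(\alpha^2\log(1/\alpha))$. The real part of the normalized Gram matrix has rank at most $2M$, and (b) follows.

*Part (c).* For $l\notin\mathcal J$, let $y_l$ be the projection of $A^Ha_l$ on $Y_{\mathcal J}$. A uniformly random unit vector $u\in Y_{\mathcal J}$ satisfies $|\langle y_l,u\rangle|^2\ge\|y_l\|^2/2$ with probability at least $2^{1-s}$. Taking expectations in (19), the terms with $\|y_l\|^2>2t$ sum to at most $16\epsilon\,2^s$. Since $2^s\le eN/K$,
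$$\sum_{l\notin\mathcal J}\|y_l\|^2\le2tN+16\epsilon\,2^s\le110\,\epsilon N/K .$$

Let $\Phi_Y$ be the compression of Φ to $\bigoplus_{\mathcal J}Y_{\mathcal J}$. It has rank at most $M$ and trace at least $N/4$. Its squared Frobenius norm is at most the sum, over $\mathcal J$, of that of Φ restricted to $Y_{\mathcal J}$. Separating the rows inside and outside each $\mathcal J$,
$$\frac{N^2}{16M}\le\|\Phi_Y\|_F^2\le(1+3\epsilon)^2N+\frac{110\,\epsilon N^2}{sK}.$$
As $s\ge\Lambda/2$, this proves (c). ∎

**Remark:** The condition $K\ge2$ is needed. For a single-tone tangent vector $f$, the function $|f_n|^2$ is quadratic in $n$. By Carathéodory's theorem, three weighted samples reproduce all tangent norms exactly.

## V. Conclusions

The CRLB of a group of parameters is sensitive to first order only along the group's efficient directions. For sinusoids with a slowly varying nonvanishing window, these directions are spectrally localized even when frequencies nearly collide. A matrix that is exact on neighboring bands and random across distant ones therefore preserves every per-tone CRLB with $O(\epsilon^{-1}K\log(eN/K))$ measurements. In the setting of Theorem 3(c), no matrix does better by more than a constant factor.

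We have not closed the factor $\log(K/\epsilon)$ between the bounds for the per-tone guarantee alone. We also leave open whether the saving can be achieved with designed four-phase weights, with arbitrary windows, or for two-dimensional arrays.
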